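# A Periodic Gain Reduces the Phase Condition of Zero-Phase Repetitive Control to a Zero Count and a Sign for Stable SISO Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repetitive control and Iterative Learning Control (ILC) filters are usually designed from a frequency domain condition, which cannot be met without forgetting once the phase uncertainty reaches ±90°. This paper shows that the restriction disappears when the scalar learning gain varies along the cycle.

Consider any family of stable discrete-time single-input single-output (SISO) plants that is compact in the ℓ¹ norm of the impulse response. The actuator may have an unknown static nonlinearity with slopes between known positive bounds. One first order repetitive controller with a finite error window can give zero asymptotic error, with peak bounds independent of the period, if and only if the plants have no zeros on the unit circle and share the number of non-minimum phase zeros (delay included) and the sign of the DC gain. A zero-phase FIR filter, a lead and a sawtooth gain then suffice. The same design makes zero-padded ILC converge exponentially, uniformly in the trial length.

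For linear plants whose logarithm, after the lead, has coefficients bounded by $Me^{-\delta|i|}$, two gain values suffice and give a convergence factor $1-e^{-c(\delta)M}$. Among first order laws this exponent is optimal up to the constant. Convergence may be slow and is in general not monotonic.

## Nomenclature

A filter is a series $F(z)=\sum_i f_iz^{-i}$ with $\|F\|=\sum_i|f_i|<\infty$. Filters form the Wiener algebra $\mathcal W$. The bold symbol $\mathbf F$ denotes the doubly infinite Toeplitz matrix with entries $f_{t-s}$. Also $\mathbf S$ is the unit delay and $j=\sqrt{-1}$.

For $\Gamma\subset\mathbb Z$, the projection $\mathbf P_\Gamma$ keeps the samples in $\Gamma$, and $\mathbf F_\Gamma$ is the corresponding principal submatrix. We write $\mathbf T_n(F)=\mathbf F_{[0,n)}$. Except in Appendix A, signals carry the peak norm and matrices carry the induced norm.

## I. Introduction

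Repetitive control [2], [3] and ILC correct the input in each cycle using the error of the previous cycle. For a plant $G$ and a time-invariant learning filter $L$, the standard design requirement is

$$|1-L(e^{j\omega})G(e^{j\omega})|<1\quad\text{for all }\omega. \tag{1}$$

Its relation to the true stability boundary is studied in [4], [5]. Krishnamoorthy and Tsao [1] carried (1) over to noncausal zero-phase ILC on finite trials. Their zero padding makes the transition matrix symmetric banded Toeplitz. The frequency domain condition is then sufficient for convergence, and becomes necessary for long trials. Their analysis assumes an exact model.

When the model is uncertain, (1) requires the phase to be known within ±90° at every frequency. The usual remedy is to cut off learning at high frequencies, which gives up zero error [6]. Robust monotonic designs [7], [8] determine how much uncertainty such a law can tolerate. Unknown phase can be handled by changing the architecture, for example through adaptive estimation [9] or extra experiments with time-reversed signals [10], [11].

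We ask what the basic architecture itself needs to know about the plant. The controller is to be fixed and linear, with one delay line and a finite error window. Its bounds must not deteriorate as the period grows. For compact families of stable SISO plants we obtain three results.

1. Such a controller exists exactly when the plants have no unit circle zeros and share one integer and one sign. For a connected family, this is the same condition as for a single known plant.
2. A zero-phase low pass filter, a lead and a periodic scalar gain always suffice. They also tolerate an unknown slope-restricted actuator nonlinearity, and they apply to zero-padded ILC.
3. For linear plants with a bounded analytic logarithm, two gain values give a rate whose exponent is optimal up to a constant.

Time variation has been used before. Periodic feedback can stabilize several plants simultaneously [12]. Time-varying repetitive control can improve transients [13], and gains that decay along a finite trial can give monotonic P-type ILC [14]. To our knowledge, the characterization above is new.

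The proof builds on several known ideas. Widely separated diagonal gains stabilize a finite matrix with positive leading minors [15]. Large Toeplitz sections are controlled by Baxter's inequality [16]. Limits of Verblunsky coefficients were used for Toeplitz determinant asymptotics in [17]. The exponential scaling in Appendix C comes from the theory of limiting Toeplitz spectra [18], [19]. There are two new steps. One zero-phase filter makes all Toeplitz sections of the whole family, and of its inverses, nonsingular. Resetting the gain periodically then makes the resulting bounds independent of the data length.

Section II states the problem. Section III gives the controller and the main theorems, which Section IV proves. Section V treats rate and monotonicity, and Section VI gives examples. The appendices contain the Toeplitz estimates.

## II. Problem Setup

A *plant* is a causal filter $G=\sum_{i\ge0}g_iz^{-i}\in\mathcal W$ with real coefficients. It need not be rational. It belongs to a known nonempty compact set $\mathcal P\subset\mathcal W$.

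The actuator is an unknown function $\varphi:\mathbb R\to\mathbb R$ with $\varphi(0)=0$. Its difference quotients lie in $[1/\kappa,\kappa]$, where $\kappa\ge1$ is known. For an $N$-periodic reference $r$ and a bounded disturbance $d$, the tracking error is

$$e(t)=r(t)-(\mathbf G\varphi(u))(t)-d(t),\qquad t\ge0. \tag{2}$$

We set $u(t)=e(t)=0$ for $t<0$. Periodic disturbances can be included in $r$, and the free response in $d$.

A *first order repetitive controller* has the form

$$u(t+N)=u(t)+(\mathbf Le)(t)+w(t),\qquad t\ge0. \tag{3}$$

The real matrix $\mathbf L$ satisfies $\mathbf L_{t+N,s+N}=\mathbf L_{t,s}$ and vanishes for $|t-s|>m$, where $m<N$. The bounded signal $w$ represents errors in the update. A *design* assigns such a matrix to every sufficiently large $N$, with $m$ and $\|\mathbf L\|$ bounded independently of $N$.

A design is *uniformly convergent* if, for all $G\in\mathcal P$ and all admissible $\varphi$,

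$$\|u\|\le C\Big(\|r\|+\|d\|+\|w\|+\max_{0\le t<N}|u(t)|\Big), \tag{4}$$

and $e(t)\to0$ whenever $d(t)\to0$ and $w(t)\to0$. The constant $C$ must not depend on $N$, $G$ or $\varphi$.

If $G$ has no zero on the unit circle, let $\nu(G)$ be minus the winding number of $G(e^{j\omega})$ about the origin. For a rational plant, $\nu(G)$ is the relative degree plus the number of zeros outside the unit circle. These are the integers that fix the time shift and the zero padding in [1].

## III. Repetitive Control with a Periodic Gain

Let $Q=\sum_{|i|\le n_q}q_{|i|}z^{-i}$ be a symmetric truncation of the zero-phase low pass filter

$$Q_K(e^{j\omega})=e^{K(\cos\omega-1)},\qquad K>0 .$$

Divide the period into consecutive blocks with lengths between $p$ and $2p$. This is possible for every $N\ge p$. Let $\ell(t)\in\{1,\dots,2p\}$ be the position of $t$ in its block. The proposed controller is

$$u(t+N)=u(t)\pm\alpha(t)\,(\mathbf Qe)(t+\nu)+w(t),\qquad \alpha(t)=\epsilon^{\ell(t)}, \tag{5}$$

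with $0<\epsilon<1$. The gain decays along each block and is then reset. The stored input is not filtered.

**Theorem 1.** *Let $\mathcal P$ be a nonempty compact set of plants and let $\kappa\ge1$. The following are equivalent.*

*(a) Some first order design is uniformly convergent.*

*(b) No plant in $\mathcal P$ has a zero on the unit circle, and both $\nu(G)$ and the sign of $G(1)$ are constant on $\mathcal P$.*

*(c) The design (5) is uniformly convergent for some $Q$, $p$, $\epsilon$, $\nu$ and sign, all independent of $N$.*

In (c) we will take the common value of $\nu(G)$ and the common sign of $G(1)$. Both are locally constant. For connected $\mathcal P$, condition (b) therefore only excludes zeros on the unit circle.

Whenever (b) is assumed we take $G(1)>0$, replacing $G$ by $-G$ if necessary. Put

$$F=z^\nu QG,\qquad \mathbf D=\operatorname{diag}\alpha(t).$$

Sufficiency rests on the following estimate.

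**Theorem 2.** *Assume (b). There are $Q$, $p$, $\epsilon$, $C$ and $\rho<1$, depending only on $\mathcal P$ and $\kappa$, with the following property. Let $\Omega$ be $\mathbb Z$ or $[0,n)$, divided into blocks with lengths in $[p,2p]$. Let $\mathbf B_0,\mathbf B_1,\dots$ be any diagonal matrices whose entries at $t$ lie in $[\alpha(t)/\kappa,\kappa\alpha(t)]$. Then for all $G\in\mathcal P$ and all $k$,*

$$\|(\mathbf I-\mathbf B_{k-1}\mathbf F_\Omega)\cdots(\mathbf I-\mathbf B_0\mathbf F_\Omega)\|\le C\rho^k. \tag{6}$$

### A. Zero-Padded ILC Algorithm

As in [1], let $\mathbf N$ pad the learned input $\bar u_k\in\mathbb R^n$ with zeros. Take $n\ge p$, and record the error $e_k=r-\mathbf G\mathbf N\varphi(\bar u_k)$ for $\nu-n_q\le t<n+\nu+n_q$. The law corresponding to (5) is

$$\bar u_{k+1}=\bar u_k+\mathbf D\bar e_k,\qquad \bar e_k=\mathbf N^T\mathbf S^{-\nu}\mathbf Qe_k .$$

By (6), the series $\sum_k(\mathbf I-\mathbf D\mathbf T_n(F))^k\mathbf D$ inverts $\mathbf T_n(F)$, with a bound independent of $n$. Define

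$$x_k=\varphi(\bar u_k)-\mathbf T_n(F)^{-1}\mathbf N^T\mathbf S^{-\nu}\mathbf Qr .$$

Then $\bar e_k=-\mathbf T_n(F)x_k$. The slope bounds give $x_{k+1}=(\mathbf I-\mathbf B_k\mathbf T_n(F))x_k$ with $\mathbf B_k$ as in Theorem 2. Hence the input converges, and

$$\|\bar e_k\|\le C'\rho^k\|\bar e_0\|$$

with constants independent of the trial length. As in [1], it is the filtered error that vanishes for every reference. If $r$ is the response to some padded input, then $e_k=-\mathbf G\mathbf Nx_k$ also tends to zero.

## IV. Stability Analysis

Subsections A–C prove Theorem 2. Subsection D proves (b)⇒(c), and Subsection E proves (a)⇒(b). The implication (c)⇒(a) is immediate.

### A. Toeplitz Sections

The first lemma explains the role of the zero-phase filter. It holds for every size $n$, including small ones.

**Lemma 1.** *Let $\mathcal K$ be a set of continuous functions on the unit circle that is compact in the uniform norm. There is $K_0$ such that $\mathbf T_n(e^{K\cos\omega+h})$ is nonsingular for all $n\ge1$, all $h\in\mathcal K$ and all real $K$ with $|K|\ge K_0$.*

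The second lemma is a form of Baxter's inequality [16].

**Lemma 2.** *Let $\mathcal B\subset\mathcal W$ be compact. There is $n_0$ such that $\|\mathbf T_n(e^b)^{-1}\|\le5e^{2\|b\|}$ for all $b\in\mathcal B$ and $n\ge n_0$.*

The proofs are in Appendices A and B.

Assume (b). Each $z^\nu G$ is nonvanishing with winding number zero. By the Wiener–Lévy theorem it equals $e^h$ for some $h\in\mathcal W$. Requiring $h(1)$ to be real makes $h$ unique. This $h$ has real coefficients and depends continuously on $G$, so the logarithms form a compact set $\mathcal H$.

Fix $K>0$ by applying Lemma 1 to $\{sh: h\in\mathcal H,\ -1\le s\le1\}$. Until the end of Subsection C we use $Q_K$ in place of $Q$, and let $F$ range over the compact set

$$\mathcal F=\{Q_K^s:0\le s\le1\}\cup\{Q_Ke^{sh}:0\le s\le1,\ h\in\mathcal H\}.$$

Every member has real coefficients and is joined to the filter $1$ by a path in $\mathcal F$.

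For $F\in\mathcal F$, all the matrices $\mathbf T_n(F)$ and $\mathbf T_n(1/F)$ are nonsingular. For $F=Q_K^s$ they are positive definite, and otherwise Lemma 1 applies. Their inverses have a common bound, by Lemma 2 for large $n$ and by compactness for the remaining $n$.

Consequently there is $C_1$ such that

$$\|x\|\le C_1\|\mathbf P_\Gamma\mathbf Fx\|\quad\text{for bounded }x\text{ supported in }\Gamma, \tag{7}$$

whenever $\Gamma$ is a finite interval or the complement of one. For intervals this is the bound just obtained. For the complement of an interval $J$, write $\mathbf Fx=y+y'$, with $y$ supported in $\Gamma$ and $y'$ in $J$. Since $x$ vanishes on $J$,

$$(\mathbf F^{-1})_J\,y'=-\mathbf P_J\mathbf F^{-1}y .$$

This bounds $y'$, and hence $x$, by a constant times $\|y\|$.

### B. Pivots of the Sawtooth Ordering

Let $\Gamma_l=\{t\in\Omega:\ell(t)\le l\}$ and $E_l=\Gamma_l\setminus\Gamma_{l-1}$. Thus $\Gamma_0$ is empty and $\Gamma_{2p}=\Omega$. Empty sets $E_l$ are omitted below.

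The set $\Gamma_l$ consists of an initial piece of each block. The left endpoints of these pieces are at least $p$ apart, and so are their right endpoints. On any window of at most $p$ consecutive integers, $\Gamma_l$ therefore agrees with a finite interval or the complement of one.

For a sample $t$, let $\chi_t$ denote multiplication by the tent function $s\mapsto\max(0,1-2|s-t|/p)$. Its support is such a window. Its commutator with $\mathbf F$ satisfies

$$\|[\chi_t,\mathbf F]\|\le\Delta_p:=\sup_{F\in\mathcal F}\sum_i|f_i|\min(1,2|i|/p).$$

By compactness, $\Delta_p\to0$ as $p\to\infty$.

Let $x$ be bounded and supported in $\Gamma_l$. Apply (7) to $\chi_tx$, using the set that agrees with $\Gamma_l$ on the support of $\chi_t$. This gives

$$|x(t)|\le C_1\big(\|\mathbf P_{\Gamma_l}\mathbf Fx\|+\Delta_p\|x\|\big).$$

If $C_1\Delta_p\le1/2$, then $\mathbf F_{\Gamma_l}$ is bounded below by $1/(2C_1)$. A continuous path of operators with a common lower bound consists of invertible operators if one of them is invertible. Following a path to $F=1$, we conclude that $\mathbf F_{\Gamma_l}$ is invertible. Its inverse $\mathbf R_l$, extended by zero, has norm at most $2C_1$.

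The $l$th pivot of block Gaussian elimination is the operator on $E_l$ given by

$$\boldsymbol\Sigma_l=\mathbf P_{E_l}(\mathbf F-\mathbf F\mathbf R_{l-1}\mathbf F)\mathbf P_{E_l}.$$

Its inverse is $\mathbf P_{E_l}\mathbf R_l\mathbf P_{E_l}$, so $\|\boldsymbol\Sigma_l^{-1}\|\le2C_1$. The identity $[\chi_t,\mathbf R_l]=-\mathbf R_l[\chi_t,\mathbf F]\mathbf R_l$ gives

$$\|[\chi_t,\boldsymbol\Sigma_l]\|\le(1+2C_1\|F\|)^2\Delta_p .$$

Since $C_1$ does not depend on $p$, we can fix $p$ so large that $C_1\Delta_p\le1/2$ and the last bound is at most $1/(8C_1)$.

Points of $E_l$ are at least $p$ apart. For $t\in E_l$, the tent $\chi_t$ therefore isolates $t$ within $E_l$. Writing $\sigma_t$ for the diagonal entry of $\boldsymbol\Sigma_l$ at $t$, we obtain

$$|(\boldsymbol\Sigma_lx)(t)-\sigma_tx(t)|\le\frac{\|x\|}{8C_1}. \tag{8}$$

Applying (8) and the bound on $\boldsymbol\Sigma_l^{-1}$ to a unit impulse gives $|\sigma_t|\ge3/(8C_1)$. The number $\sigma_t$ is real, depends continuously on $F\in\mathcal F$, and equals one at $F=1$. Hence

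$$\sigma_t\ge\frac{3}{8C_1}. \tag{9}$$

Thus every pivot has a positive dominant diagonal, regardless of the phase of the plant.

### C. Contraction

Block elimination gives $\mathbf F_\Omega=\mathbf V\boldsymbol\Sigma\mathbf U$. Here $\boldsymbol\Sigma=\operatorname{diag}\boldsymbol\Sigma_l$, and $\mathbf V$ and $\mathbf U$ are unit block lower and upper triangular, respectively. There are at most $2p$ steps, each with a uniformly bounded pivot inverse. So these factors and $\mathbf U^{-1}$ have bounds that depend only on $\mathcal F$ and $p$.

Let $\mathbf B$ be an admissible diagonal matrix. In the coordinates $y=\mathbf Ux$, the transition matrix is $\mathbf I-\mathbf U\mathbf B\mathbf V\boldsymbol\Sigma$. The $(l,i)$ block of $\mathbf U\mathbf B\mathbf V\boldsymbol\Sigma$ is

$$\sum_{s\ge\max(l,i)}\mathbf U_{ls}\mathbf B_{E_s}\mathbf V_{si}\boldsymbol\Sigma_i .$$

For $i\ne l$ it is $O(\epsilon^{\max(l,i)})$. For $i=l$ it is $\mathbf B_{E_l}\boldsymbol\Sigma_l+O(\epsilon^{l+1})$. For small $\epsilon$, (8) and (9) give

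$$\|\mathbf I-\mathbf B_{E_l}\boldsymbol\Sigma_l\|\le1-c\epsilon^l,\qquad c=\frac1{4C_1\kappa}.$$

Introduce the norm $|y|_*=\max_l\epsilon^{l/2}\|\mathbf P_{E_l}y\|$. In this norm the $(l,i)$ block is scaled by $\epsilon^{(l-i)/2}$, so each off-diagonal block in row $l$ is $O(\epsilon^{l+1/2})$. The next iterate $y^+$ therefore satisfies

$$\epsilon^{l/2}\|\mathbf P_{E_l}y^+\|\le\big(1-c\epsilon^l+C_2\epsilon^{l+1/2}\big)|y|_*,$$

with $C_2$ independent of $\epsilon$, $\Omega$, $F$ and $\mathbf B$.

Fix $\epsilon$ so small that also $C_2\sqrt\epsilon\le c/2$. Every admissible transition matrix then contracts the norm $|\mathbf Ux|_*$ by the factor $1-c\epsilon^{2p}/2$. This norm does not depend on $\mathbf B$, and it is uniformly equivalent to the peak norm.

Finally, replacing $Q_K$ by a long symmetric truncation changes all transition matrices by a uniformly small amount. They remain contractions with a common factor $\rho<1$. This proves Theorem 2. ∎

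### D. Connection to Repetitive Control

Let $N\ge p$ and $N>\nu+n_q$, and repeat the block pattern with period $N$. The signal $v=\mathbf G^{-1}r$ is $N$-periodic and is bounded by a uniform multiple of $\|r\|$.

Put $x(t)=\varphi(u(t))-v(t)$ for $t\ge0$, and $x(t)=0$ otherwise. Then $e=-\mathbf Gx+e_0$, where $e_0$ vanishes for $t<0$ and

$$e_0(t)=\sum_{i>t}g_iv(t-i)-d(t),\qquad t\ge0 .$$

For $t\ge0$ the slope bounds give

$$x(t+N)-x(t)=\gamma(t)\big(u(t+N)-u(t)\big),\qquad 1/\kappa\le\gamma(t)\le\kappa .$$

Set $\gamma(t)=1$ for $t<0$, and let $\mathbf B=\operatorname{diag}(\gamma\alpha)$. Then (5) becomes

$$x=\mathbf Mx+w',\qquad\mathbf M=\mathbf S^N(\mathbf I-\mathbf B\mathbf F), \tag{10}$$

where $\mathbf M$ is strictly causal. The forcing $w'$ vanishes for $t<0$. On $[0,N)$ it is bounded by a constant times $\max_{t<N}|x(t)|$. For $t\ge0$,

$$w'(t+N)=\gamma(t)\big[\alpha(t)(\mathbf Qe_0)(t+\nu)+w(t)\big].$$

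Shifting $\mathbf B$ by a multiple of $N$ preserves its admissibility. Thus $\mathbf M^k$ is a shift times a product of the form (6), and $\|\mathbf M^k\|\le C\rho^k$. By strict causality, $x=\sum_k\mathbf M^kw'$. Hence $\|x\|\le C\|w'\|/(1-\rho)$, which gives (4).

If $d$ and $w$ tend to zero, then so do $e_0$, $w'$ and each $\mathbf M^kw'$. The series converges uniformly, so $x(t)\to0$ and $e(t)\to0$. This proves (c). ∎

### E. Necessity of the Zero Count and the Sign

Assume (a) and fix $G\in\mathcal P$. Take $\varphi(u)=u$, $r=d=0$ and zero initial memory. With $\mathbf A=\mathbf I-\mathbf L\mathbf G$, the loop equation is

$$(\mathbf I-\mathbf S^N\mathbf A)u=\mathbf S^Nw .$$

By (4) and periodicity, the lower triangular inverse of $\mathbf I-\mathbf S^N\mathbf A$ has norm at most $C$.

For a matrix $\mathbf X$, let $\mathbf X^{(s)}$ have entries $e^{-s(t-t')}\mathbf X_{t,t'}$. This operation respects products. For $\operatorname{Re}s\ge0$ it does not increase the norm of a lower triangular matrix. Hence every complex $N$-periodic signal $x$ satisfies

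$$\|x\|\le C\|(\mathbf I-e^{-sN}\mathbf A^{(s)})x\|,\qquad s\ge0. \tag{11}$$

Moreover $\mathbf A^{(s)}\to\mathbf A$ in norm as $s\to0$ with $\operatorname{Re}s\ge0$. This holds uniformly in $N$, because $\mathbf L$ has bounded norm and bandwidth and $G\in\mathcal W$ is causal.

Let $\det_N$ denote the determinant on $N$-periodic signals, and put

$$\Psi(\tau,\theta)=\det{}_N\big(\mathbf I-\tau\mathbf A^{(j\theta/N)}\big),\qquad0\le\tau\le1,\quad0\le\theta\le2\pi .$$

For large $N$ this function has no zero. To see this, choose $\tau_0\in(0,1)$ with $\tau_0\sup_N\|\mathbf A\|<1$. For $\tau\le\tau_0$ the norm bound suffices. For $\tau\ge\tau_0$, apply (11) with $e^{-sN}=\tau$, and note that $\mathbf A^{(s)}-\mathbf A^{(j\theta/N)}\to0$ uniformly as $N\to\infty$.

The matrices at $\theta=0$ and $\theta=2\pi$ are similar through multiplication by the periodic sequence $e^{2\pi jt/N}$. So each $\Psi(\tau,\cdot)$ is a closed curve. Deforming $\tau$ to zero shows that $\Psi(1,\cdot)$ has winding number zero, and that the real number $\Psi(1,0)$ is positive. On the other hand,

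$$\Psi(1,\theta)=\det{}_N\mathbf L^{(j\theta/N)}\;\prod_{i=0}^{N-1}G\big(e^{j(\theta+2\pi i)/N}\big).$$

Thus $G$ has no zero on the unit circle, and $\nu(G)$ equals the winding number of the first factor. For odd $N$ and $\theta=0$, the terms with $i\ne0$ form conjugate pairs. So $G(1)$ has the sign of $\det_N\mathbf L$. Using the same large odd $N$ for any two plants proves (b). ∎

## V. Convergence Rate and Monotonicity

The constants in Theorem 2 come from compactness, and the sawtooth gain is very conservative. For linear plants with more regularity, two gain values are enough and the rate can be estimated.

Fix $\nu\ge0$, $0<\delta\le1$ and $M\ge1$. Let $\mathcal P(M,\delta)$ consist of the plants with $z^\nu G=e^h$, where $h$ has real coefficients satisfying

$$|h_i|\le Me^{-\delta|i|}.$$

Up to sign, such a class contains any compact family satisfying (b) that consists of rational plants of bounded order with poles and zeros bounded away from the unit circle.

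**Theorem 3.** *There is $c=c(\delta)$ with the following property. For every $M\ge1$ there are a zero-phase FIR filter $Q$, two positive gains, an integer $p$ and a constant $C$ such that, if $\alpha(t)$ alternates between the two gains on consecutive blocks of $\mathbb Z$ with lengths in $[p,2p]$, then*

$$\|(\mathbf I-\mathbf D\mathbf F)^k\|\le C(1-e^{-cM})^k\qquad\text{for all }G\in\mathcal P(M,\delta). \tag{12}$$

*Suppose such a gain is $N$-periodic and is used in (5), with $\varphi(u)=u$ and $d=w=0$. Then for all large $N$ the error is $O\big((1-e^{-cM})^{t/N}\big)$.*

*Conversely, if a bounded $\mathbf L$ satisfies $\|(\mathbf I-\mathbf L\mathbf G)^k\|\le C\rho^k$ on $\mathcal P(M,\delta)$, then $1-\rho\le2e^{-2M}$.*

The proof is in Appendix C. Every period $N\ge2p$ can be divided into an even number of such blocks. The converse uses only gain uncertainty. For fixed $\delta$, the time constant $1/(1-\rho)$ is therefore at most a fixed power of what gain uncertainty alone would force.

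Strictly monotonic convergence cannot be added in general. Suppose that, at some frequency, zero lies in the convex hull of $\{G(e^{j\omega}):G\in\mathcal P\}$. A convex combination of the plants then annihilates that sinusoid. For any $\mathbf L$, the same combination of the matrices $\mathbf I-\mathbf L\mathbf G$ fixes it. These matrices therefore cannot all be strict contractions in one norm on bounded signals. This is why the norm in Section IV-C depends on the plant.

## VI. Examples

Take the non-minimum phase plant of [1] and add an uncertain factor:

$$G_a=z^{-1}\,\frac{1-1.1z^{-1}}{1+0.2z^{-1}-0.0125z^{-2}}\,(1+az^{-1})^3,\qquad|a|\le0.6 .$$

At $\omega=\pi/2$ and $a=\pm1/\sqrt3$, the last factor equals $\mp8j/(3\sqrt3)$. These two plants have exactly opposite responses, so no filter satisfies (1) for both. However, $\nu(G_a)=2$ and $G_a(1)<0$ throughout the family. By Theorem 1, one controller (5) gives zero asymptotic error for all of them, even when that frequency is a harmonic of the reference.

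A second example shows the separate roles of the filter and the gain. Let $G=\exp(az^{-1})$ with $|a|\le a_0$, so the phase uncertainty is $\pm a_0$ radians. For $K>2a_0$, define $\eta$ by $e^{2\eta}=1+2a/K$. Then $F=Q_KG$ satisfies

$$F(e^{\eta+j\omega})=\exp(Ke^\eta\cos\omega-K)>0 .$$

Thus $\mathbf T_n(F)$ is similar, through $\operatorname{diag}(e^{\eta t})$, to a symmetric positive definite Toeplitz matrix. The filter restores the symmetric structure used in [1] without knowledge of $a$. However, the similarity has condition number $e^{|\eta|(n-1)}$. In Appendix C the periodic gain lets the weight return to its starting value after every two blocks, which removes this dependence on the data length.

## VII. Conclusions

For compact families of stable SISO plants without unit circle zeros, uniformly convergent first order repetitive control needs exactly a common zero count and a common sign. The zero-phase architecture reaches this limit once its scalar gain is periodic. It does so even with an unknown slope-restricted actuator, and the design transfers to zero-padded ILC.

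These results settle solvability, but they do not provide a tuned design. The parameters depend on the size of the plant family, and the transient constant and learning time may be very large. No experiments are reported.

## Appendix A: Proof of Lemma 1

In this appendix, norms are Hilbert space norms. Replacing $z$ by $-z$ changes the sign of $K$ and conjugates the Toeplitz matrix by a diagonal matrix. It therefore suffices to treat the weight $e^{-K\cos\omega}$ as $K\to+\infty$.

Let $\Phi_n$ be the monic orthogonal polynomials on the unit circle for this weight. Put $a_n=\Phi_{n+1}(0)\in(-1,1)$ for $n\ge0$, so that $-a_n$ are the Verblunsky coefficients. Put $a_n=1$ for $n<0$. We use two published facts.

*The Periwal–Shevitz recurrence* ([20]; see also [21, (2.3)]). For $n\ge0$,

$$(n+1)a_n=\tfrac K2(1-a_n^2)(a_{n+1}+a_{n-1}). \tag{13}$$

With $\max(n+1,0)$ in place of $n+1$, this holds for all integers $n$.

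*The CMV representation* ([22]; [23, Sec. 4.2]). Orthonormalizing $1,z,z^{-1},z^2,\dots$ gives a basis of the weighted $L^2$ space. Let

$$\Theta_n=\begin{pmatrix}-a_n&\sqrt{1-a_n^2}\\ \sqrt{1-a_n^2}&a_n\end{pmatrix}$$

act on the coordinates $n,n+1$. Let $\mathbf C_e$ and $\mathbf C_o$ be the direct sums of these blocks over even and odd $n$, respectively. The five-diagonal unitary matrix $\mathbf C=\mathbf C_e\mathbf C_o$ decouples the negative and nonnegative coordinates. On the latter it represents multiplication by $z$.

The first $n$ basis vectors span $n$ consecutive powers of $z$. Hence $\mathbf T_n(e^{-K\cos\omega+h})$ is singular exactly when $(e^{h(\mathbf C)})_{[0,n)}$ is singular.

**Step 1: The coefficients are nonnegative.** Let $Y=e^{K\cos\omega}$. Cramer's rule and the substitution $z\mapsto-z$ give

$$\Phi_n(0)=\frac{\det\mathbf T_n(zY)}{\det\mathbf T_n(Y)}.$$

The filter $Y$ is the limit of $(1+Kz/(2k))^k(1+Kz^{-1}/(2k))^k$ as $k\to\infty$. Nonnegative bidiagonal matrices have nonnegative minors. By the Cauchy–Binet formula, so does $\mathbf Y$. Thus $0\le a_n\le1$.

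**Step 2: Their local limits are constant.** Suppose that, along a sequence with $K\to\infty$ and arbitrary $n\ge0$, we have $a_{n+i}\to b_i$ for every $i\in\mathbb Z$. Pass to a subsequence on which $n/K\to\gamma\in[0,\infty]$.

If $\gamma=\infty$, then (13) gives $b\equiv0$. Otherwise

$$\gamma b_i=(1-b_i^2)\,\frac{b_{i+1}+b_{i-1}}2 .$$

If $\gamma=0$, any entry below one forces both its neighbours to vanish. So $b\equiv1$ or $b\equiv0$.

Now let $\gamma>0$, and suppose $\beta=\sup b_i>0$. Letting $b_i$ approach $\beta$ gives $\gamma\le1-\beta^2$. Hence $1-b_i^2\ge\gamma$ for all $i$, and so $b_i\ge(b_{i+1}+b_{i-1})/2$. A bounded concave sequence on $\mathbb Z$ is constant.

**Step 3: Constant coefficients admit no null vector.** Split $\ell^2(\mathbb Z)=\mathcal X_-\oplus\mathcal X_+$ into the coordinates below $t_0$ and those from $t_0$ on. Suppose all $a_n$ are replaced by one number $a\in[0,1]$. We claim that, for continuous $h$,

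$$x\in\mathcal X_-,\quad e^{h(\mathbf C)}x\in\mathcal X_+\quad\Longrightarrow\quad x=0. \tag{14}$$

We first prove the same implication for $e^{g(\mathbf W)}$, where $g$ is continuous and $\mathbf W$ is a unitary with $\mathbf W\mathcal X_+\subset\mathcal X_+$. Then $\mathbf W^{-1}$ preserves $\mathcal X_-$. Write $g(z)=g_+(z)+g_-(z^{-1})+g_0(z)$, with polynomials $g_\pm$ and $|g_0|\le1$. We have

$$x'=e^{g_-(\mathbf W^{-1})}x\in\mathcal X_-,\qquad e^{g_0(\mathbf W)}x'=e^{-g_+(\mathbf W)}e^{g(\mathbf W)}x\in\mathcal X_+ .$$

These two vectors are orthogonal. Since $\operatorname{Re}e^{g_0}\ge e^{-1}\cos1>0$, we get $x'=0$ and hence $x=0$.

If $a=0$, then $\mathbf C$ acts as $\mathbf S^{-2}$ on the even coordinates and as $\mathbf S^2$ on the odd ones. Applying the preceding argument to each class with $\mathbf W=\mathbf S^2$ proves (14).

If $a>0$, put $s=\sqrt{1-a^2}<1$. The definitions give

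$$\mathbf C_e^2=\mathbf I,\qquad\mathbf C_o=\mathbf S\mathbf C_e\mathbf S^{-1}=\mathbf S^{-1}\mathbf C_e\mathbf S,\qquad\mathbf C_e+\mathbf C_o=s(\mathbf S+\mathbf S^{-1}).$$

The unitary $\mathbf W=\mathbf C_e\mathbf S$ is lower triangular, because $\mathbf C_e$ is tridiagonal. The identities above imply

$$\mathbf C=\mathbf W^2\mathbf S^{-2},\qquad \mathbf W+\mathbf W^{-1}\mathbf S^2=s(\mathbf S^2+\mathbf I).$$

Eliminating $\mathbf S^2$ gives $\mathbf C=\mathbf W(\mathbf I-s\mathbf W)(s\mathbf I-\mathbf W)^{-1}$. Thus $h(\mathbf C)$ is a continuous function of $\mathbf W$, and (14) follows.

**Step 4: Passage to the limit.** Suppose the lemma fails. Then there are $K_k\to\infty$, $n_k\ge1$ and $h_k\to h$ uniformly, together with unit vectors $x_k$ supported in $[0,n_k)$, such that $y_k=e^{h_k(\mathbf C_k)}x_k$ is supported in $[n_k,\infty)$.

Shift the coordinates by even integers and pass to a subsequence, so that the cut $n_k$ becomes a fixed $t_0\in\{0,1\}$ and all coefficients converge. By Step 2 the limit matrix $\mathbf C$ has constant coefficients. The matrices $\mathbf C_k^{\pm1}$ converge strongly to $\mathbf C^{\pm1}$. Therefore $e^{h_k(\mathbf C_k)}\to e^{h(\mathbf C)}$ strongly.

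Given $\tau>0$, choose a trigonometric polynomial $g$, of degree $m$ say, with $|e^{-h_k}-g|\le\tau$ for large $k$. The vector $g(\mathbf C_k)y_k$ vanishes below $t_0-2m$, and it differs from $x_k$ by at most $\tau\|y_k\|$. Since the $y_k$ are bounded, the $x_k$ have uniformly small tails.

A subsequence of $x_k$ therefore converges in norm to a unit vector $x\in\mathcal X_-$ with $e^{h(\mathbf C)}x\in\mathcal X_+$. This contradicts (14). ∎

## Appendix B: Proof of Lemma 2

Split $b=b_++b_-$ into causal and strictly anticausal parts. Put $A=e^b$, $A_\pm=e^{b_\pm}$ and $E=e^{\|b\|}$. The filters $A^{-1}$ and $A_\pm^{-1}$ have norm at most $E$. By compactness, choose $n_0$ so that, for each of the filters $(A_+/A_-)^{\pm1}$, the coefficients with $|i|>n_0$ have absolute sum at most $1/2$.

Let $n\ge n_0$ and let $x$ be supported in $[0,n)$. Write $\mathbf Ax=y_-+y+y_+$, with the three terms supported before, in and after this interval. The signals $v_\pm=\mathbf A_\pm^{-1}y_\pm$ lie on the same sides as $y_\pm$.

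Since $\mathbf A_+x$ vanishes for $t<0$ and $\mathbf A_-x$ vanishes for $t\ge n$,

$$v_-=-\mathbf P_{t<0}\,\mathbf A_-^{-1}(y+\mathbf A_+v_+),\qquad v_+=-\mathbf P_{t\ge n}\,\mathbf A_+^{-1}(y+\mathbf A_-v_-).$$

Thus $\|v_\mp\|\le E\|y\|+\tfrac12\|v_\pm\|$, and so $\|v_\pm\|\le2E\|y\|$. Finally,

$$x=\mathbf A^{-1}y+\mathbf A_+^{-1}v_-+\mathbf A_-^{-1}v_+$$

gives $\|x\|\le5E^2\|y\|$. ∎

## Appendix C: Proof of Theorem 3

Here $c$ denotes constants that depend only on $\delta$ and may increase from line to line. We first use the untruncated filter, so that $F=Q_Ke^h=e^\psi$ with $\psi=\frac K2(z+z^{-1})-K+h$.

**Step 1: Choice of a circle.** For $z=e^{\eta+j\omega}$, $|\eta|\le\delta/4$ and $\xi=\cos\omega$, write

$$h=h_R(\eta,\xi)+j\sin\omega\;h_I(\eta,\xi).$$

The real functions $h_R$ and $h_I$ are series in Chebyshev polynomials. These polynomials and their derivatives grow polynomially with the degree on $[-1,1]$. Hence $|\partial_\xi h_R|$, $|h_I|$ and $|\partial_\xi h_I|$ are at most $c_1M$, with $c_1=c_1(\delta)$. Take $K=8c_1M/\delta$. We have

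$$\operatorname{Re}\psi=K(\xi\cosh\eta-1)+h_R,\qquad\operatorname{Im}\psi=\sin\omega\,(K\sinh\eta+h_I).$$

Then $\partial_\xi\operatorname{Re}\psi\ge c_1M$. Also $K\sinh\eta+h_I$ is positive at $\eta=\delta/4$ and negative at $\eta=-\delta/4$.

Given $R>0$, let $\xi_*(\eta)\in[-1,1]$ be the point where $\operatorname{Re}\psi$ is closest to $\log R$. It is continuous in $\eta$. Hence for some $\eta$ the factor $K\sinh\eta+h_I$ vanishes at $\xi_*$. On that circle,

$$|\operatorname{Im}\psi|\le c_1M|\xi-\xi_*|\le|\operatorname{Re}\psi-\log R|. \tag{15}$$

**Step 2: A single block.** Let $X$ be $F$ or $1/F$, and let $\lambda\ne0$ satisfy $|\arg\lambda|\ge\pi/4$. By (15) there is a circle on which $X/|\lambda|$ lies in

$$Z=\{e^{a+jb}:a,b\in\mathbb R,\ |b|\le|a|\}.$$

On this circle $|X-\lambda|\ge c_0|X|$, with an absolute constant $c_0>0$. Indeed, if $|a|\ge\pi/8$ the moduli are separated, and otherwise the arguments differ by at least $\pi/8$.

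Shrinking the imaginary part of $\log X$ to zero keeps $X/|\lambda|$ in $Z$. So $X-\lambda$ has winding number zero. It equals $e^{b(\omega)}$ for a periodic function $b$ with

$$|b'|\le|\partial_\omega\psi|/c_0\le cM .$$

Let $b_0$ be the mean of $b$. By Parseval's identity and the Cauchy–Schwarz inequality, $b-b_0$ lies in a fixed compact subset of $\mathcal W$ and has norm at most $cM$. Also $|e^{-b_0}|\le\max|X|^{-1}/c_0\le e^{cM}$. Lemma 2 now gives

$$\|\mathbf T_n(X(e^\eta z)-\lambda)^{-1}\|\le e^{cM},\qquad n\ge n_0(M,\delta). \tag{16}$$

**Step 3: Alternate blocks.** Let $\mathbf P_1$ and $\mathbf P_2$ project onto the two classes of alternate blocks. Fix one class $i$, and take $X$, $\lambda$ and $\eta$ as in Step 2.

Define a weight $W(t)$ that starts at zero on each block of class $i$, has slope $\eta$ along that block, and returns linearly to zero along the next block. Its slope is at most $\delta/2$ in modulus, and $|W|\le\delta p/2$. Write $\tilde{\mathbf X}=e^{-W}\mathbf Xe^W$.

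The coefficients of $F^{\pm1}$, weighted by $e^{3\delta|k|/4}$ at index $k$, have absolute sum at most $e^{cM}$. Hence $\|\tilde{\mathbf F}^{\pm1}\|\le e^{cM}$. The coupling between distinct blocks of class $i$ has norm at most $e^{cM-\delta p/4}$, and the diagonal blocks are those of (16). For $p$ large enough, there is therefore one number $\Lambda=e^{cM}\ge1$ such that

$$\|\mathbf F^{\pm1}\|,\quad\|\tilde{\mathbf F}^{\pm1}\|,\quad\big\|[\mathbf P_i(\tilde{\mathbf X}-\lambda)\mathbf P_i]^{-1}\big\|\ \le\Lambda. \tag{17}$$

The last inverse is taken on the range of $\mathbf P_i$.

**Step 4: The resolvent.** Put $\epsilon=(4\Lambda^3)^{-2}$ and $\mathbf D_0=\mathbf P_1+\epsilon\mathbf P_2$. With $\mu=\lambda/\epsilon$,

$$\mathbf D_0\mathbf F-\lambda=\mathbf D_0(\mathbf F-\lambda\mathbf P_1-\mu\mathbf P_2).$$

Let $|\arg\lambda|\ge\pi/4$.

If $|\lambda|\ge\sqrt\epsilon$, use the weight for $F$, $\lambda$ and class 1. The Schur complement of the class 1 block of $\tilde{\mathbf F}-\lambda\mathbf P_1-\mu\mathbf P_2$ differs from $-\mu\mathbf I$ by at most $2\Lambda^3$. Since $|\mu|\ge4\Lambda^3$, it has a uniformly bounded inverse.

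If $0<|\lambda|<\sqrt\epsilon$, use the weight for $1/F$, $1/\mu$ and class 2. The matrix inversion lemma gives

$$(\tilde{\mathbf F}-\mu\mathbf P_2)^{-1}=\tilde{\mathbf F}^{-1}-\tilde{\mathbf F}^{-1}\mathbf P_2\big[\mathbf P_2(\tilde{\mathbf F}^{-1}-\mu^{-1})\mathbf P_2\big]^{-1}\mathbf P_2\tilde{\mathbf F}^{-1}.$$

By (17) its norm is at most $2\Lambda^3$. The remaining term $\lambda\mathbf P_1$ has norm below $1/(4\Lambda^3)$, so it preserves uniform invertibility.

In both cases, removing the weight costs a factor of at most $e^{\delta p}$. Neumann series cover all $\lambda$ with $|\lambda|\le\epsilon/(2\Lambda)$ or $|\lambda|\ge2\Lambda$. Thus the resolvent of $\mathbf D_0\mathbf F$ exists and is uniformly bounded outside the region

$$\epsilon/(2\Lambda)<|\lambda|<2\Lambda,\qquad|\arg\lambda|<\pi/4 .$$

**Step 5: The rate.** Take $\mathbf D=\mathbf D_0/(2\Lambda)$. For $\lambda$ in this region put $s=|\lambda|/(2\Lambda)<1$. Then

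$$|1-\lambda/(2\Lambda)|^2\le1-\sqrt2\,s+s^2\le(1-s/5)^2 .$$

Cauchy's formula on the circle of radius $\rho=1-\epsilon/(20\Lambda^2)$ gives $\|(\mathbf I-\mathbf D\mathbf F)^k\|\le C\rho^k$.

We use the standard fact that $\|\mathbf A^k\|\le C\rho^k$ for all $k$ implies

$$\|(\mathbf A+\mathbf E)^k\|\le C(\rho+C\|\mathbf E\|)^k. \tag{18}$$

It allows us to truncate $Q_K$ while losing at most half of the margin $1-\rho$. This proves (12).

For repetitive control, let $\rho$ now be the factor in (12), and put $\mathbf A=\mathbf I-\mathbf D\mathbf F$ and $\sigma=(1-\rho)/(4N)$. Multiply (10) by $e^{\sigma t}$. In the notation of Section IV-E, its matrix becomes $e^{\sigma N}\mathbf S^N\mathbf A^{(-\sigma)}$.

For large $N$ the weighted forcing is bounded, because the impulse response decays exponentially. By (18), the powers of $\mathbf A^{(-\sigma)}$ are then at most $C((1+\rho)/2)^k$. This matrix commutes with $\mathbf S^N$, and $e^{\sigma N}(1+\rho)/2<1$. The Neumann series therefore converges, and $e(t)=O(e^{-\sigma t})$. Enlarging $c$ gives the stated decay.

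**Step 6: The converse.** The class contains the plants $e^{\pm M}z^{-\nu}$. Let $\lambda$ be any point of the spectrum of $\mathbf L\mathbf S^\nu$. Then $|1-e^{\pm M}\lambda|\le\rho$. The triangle inequality gives $e^M-e^{-M}\le\rho(e^M+e^{-M})$, and hence $1-\rho\le2e^{-2M}$. ∎
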